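# Asymptotic normality of the random integration two-sample statistic via pair deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random integration test for two high-dimensional mean vectors rests on a central limit theorem of Jiang, Wang, Wen, Jiang and Zhang. That theorem assumes a linear multivariate model, proportional sample sizes, a local mean difference, and a trace condition on the covariance matrices. We give a short, self-contained proof under these assumptions. Deleting the two observations in one summand makes a conditional expectation factor, and the Cauchy–Schwarz inequality then yields an approximate differential equation for the characteristic function. The proof uses no martingale, no Gaussian surrogate, and no moment above the second of a sum of inner products. We also derive the level and power of the studentized test under one additional condition on the population means, and show by an example that this condition cannot simply be omitted.

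**Keywords:** High-dimensional mean; Two-sample test; Degenerate U-statistic; Stein–Tikhomirov method

## 1. INTRODUCTION

When the number of variables exceeds the number of observations, two populations are often compared through an estimate of a squared distance between their means. Let $\{\mathbf X_1,\dots,\mathbf X_m\}$ and $\{\mathbf Y_1,\dots,\mathbf Y_n\}$ be independent random samples in $\mathbb R^p$, with means $\boldsymbol\mu_1,\boldsymbol\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. The problem is to test
$$H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad vs\quad H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2. \tag{1.1}$$

For (1.1), Bai and Saranadasa (1996) and Chen and Qin (2010) used the Euclidean distance. Jiang et al. (2024) obtained a family of weighted distances by random integration of the difference (RID). Their main result, Theorem 2 of that paper, is the asymptotic normality of the resulting statistic under four conditions, recalled in Section 2.1. A linear change of variables turns their statistic into that of Chen and Qin, so the proofs available for the latter are also relevant here.

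Most proofs use a martingale central limit theorem, in the manner of Hall (1984). This is the route of Chen and Qin (2010), the one indicated by Jiang et al. (2024, Remark 2), and the one in the recent account of Feng (2026). It requires concentration of a random conditional variance and a Lindeberg condition. One can instead apply the theorem of de Jong (1987) or its quantitative version (Döbler and Peccati, 2017), and then the fourth moment of the statistic must be evaluated. Yadav (2026) worked with cumulants, assuming mixing coordinates and a dimension proportional to the sample sizes.

The simplest earlier approach known to us is Lindeberg replacement, used for this problem by Wang and Xu (2022); see also Huang et al. (2023) and Wang (2026). It has two stages. The observations are first exchanged for Gaussian vectors, with errors controlled by higher moments of sums of inner products. The resulting Gaussian quadratic form is then diagonalized, and a limit theorem is applied to a weighted sum of chi-squared variables. This approach also identifies nonnormal limits, which we do not treat. Table 1 lists what each route needs to reach the normal limit.

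**Table 1:** Ingredients of proofs of asymptotic normality.

| Route | Central limit theorem invoked | Moments above the second of sums of inner products | Gaussian surrogate |
|---|---|---|---|
| Martingale | For martingales | Yes | No |
| Fourth moment | de Jong's | Yes | No |
| Lindeberg replacement | For weighted chi-squared sums | Yes | Yes |
| Pair deletion (this paper) | None | No | No |

This paper estimates the characteristic function directly. The argument has the following features:

- Its core is one identity with three error terms, each bounded by the Cauchy–Schwarz inequality.
- The multivariate model is used only to bound the fourth moment of a single inner product.
- The trace condition is used only to bound the largest eigenvalue of each weighted covariance matrix.
- The only limit theorems invoked are Lévy's continuity theorem and Slutsky's lemma.

The tools are classical. The differential equation method is due to Stein (1972) and Tikhomirov (1980). The closest use of it that we know is by Götze and Tikhomirov (1999), for quadratic forms in scalar variables. Removing the terms that depend on a given summand is standard in Stein's method (Barbour et al., 1989). Using degeneracy to subtract one from two exponential factors is familiar from Berry–Esseen bounds for nondegenerate U-statistics (Callaert and Janssen, 1978). Our contribution is to combine these devices with an eigenvalue bound, which replaces the higher-moment calculations of the earlier proofs.

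Section 2 states the results and explains the method, and Section 3 discusses its scope. Complete proofs follow in the Supplementary Materials, where Sections S.1–S.3 contain the whole proof of the main theorem.

## 2. METHODOLOGY AND MAIN RESULTS

Let $w$ be a product density on $\mathbb R^p$ whose coordinates have means $\alpha_i$ and variances $\beta_i^2$. With $\mathbf a=(\alpha_1,\dots,\alpha_p)^\top$, its second moment matrix is $W=\mathrm{diag}(\beta_1^2,\dots,\beta_p^2)+\mathbf a\mathbf a^\top$. Hence
$$\mathrm{RID}=\int\{\boldsymbol\delta^\top(\boldsymbol\mu_1-\boldsymbol\mu_2)\}^2w(\boldsymbol\delta)\,d\boldsymbol\delta=(\boldsymbol\mu_1-\boldsymbol\mu_2)^\top W(\boldsymbol\mu_1-\boldsymbol\mu_2).$$
Writing $C_m^2=m(m-1)/2$, the statistic of Jiang et al. (2024) is
$$\mathrm{RID}_{m,n}=\frac1{C_m^2}\sum_{i<j}\mathbf X_i^\top W\mathbf X_j+\frac1{C_n^2}\sum_{i<j}\mathbf Y_i^\top W\mathbf Y_j-\frac2{mn}\sum_{i,j}\mathbf X_i^\top W\mathbf Y_j .$$
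In what follows, $W$ may be any nonrandom positive semidefinite matrix. For $r,s\in\{1,2\}$, put
$$N=m+n,\qquad S_r=W^{1/2}\Sigma_rW^{1/2},\qquad D_{rs}=\mathrm{tr}(S_rS_s)=\mathrm{tr}(W\Sigma_rW\Sigma_s)\ge0,$$
$$D=D_{11}+D_{22}+2D_{12}=\mathrm{tr}\{(W\Sigma_1+W\Sigma_2)^2\},\qquad 
\sigma^2=\frac{D_{11}}{C_m^2}+\frac{D_{22}}{C_n^2}+\frac{4D_{12}}{mn}.$$
We take $m,n\ge2$ and $\sigma>0$, so that the standardized statistic is defined. The Euclidean norm is $|\cdot|$, and $\|U\|=(E|U|^2)^{1/2}$ for a random variable $U$.

### 2.1 Asymptotic properties

We use the following conditions, with limits taken as $p,m,n\to\infty$.

**E1.** $\mathbf X_i=\boldsymbol\mu_1+\Gamma_1\mathbf Z_{1i}$ and $\mathbf Y_j=\boldsymbol\mu_2+\Gamma_2\mathbf Z_{2j}$, where $\Gamma_r\Gamma_r^\top=\Sigma_r$. The vectors $\mathbf Z_{ri}$ are independent, identically distributed within each sample, and have mean zero and identity covariance. Each coordinate of $\mathbf Z_{ri}$ has fourth moment $3+\Delta_r$, for a constant $\Delta_r$. The expectation of a product of powers of distinct coordinates factors whenever the total degree is at most four.

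**E2.** $m/N\to\tau\in(0,1)$.

**E3.** $(\boldsymbol\mu_1-\boldsymbol\mu_2)^\top W\Sigma_rW(\boldsymbol\mu_1-\boldsymbol\mu_2)=o(D/N)$ for $r=1,2$.

**E4.** $\mathrm{tr}\{(W\Sigma_r)^4\}=o(D^2)$ for $r=1,2$.

**Remark 1** *These are the conditions of Jiang et al. (2024) with three unused requirements removed. They also ask that $\Gamma_r$ have at least $p$ columns, that moments factor up to degree eight, and that E4 hold for mixed products of $W\Sigma_1$ and $W\Sigma_2$. The next theorem therefore contains their Theorem 2 in full.*

**Theorem 1** *Under Conditions E1–E4, as $p,m,n\to\infty$,*
$$\frac{\mathrm{RID}_{m,n}-\mathrm{RID}}{\sigma}\xrightarrow{\mathscr D}\mathcal N(0,1).$$

Theorem 1 follows from a finite-sample inequality. Let $T$ be the value of $\mathrm{RID}_{m,n}/\sigma$ computed from the centered observations $\mathbf X_i-\boldsymbol\mu_1$ and $\mathbf Y_j-\boldsymbol\mu_2$. Let $\lambda_r$ be the largest eigenvalue of $S_r$, and set
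$$\Lambda=\max\Big(\frac{\lambda_1}m,\frac{\lambda_2}n\Big),\qquad \kappa=3+\max(\Delta_1,\Delta_2,0),\qquad \varepsilon=\frac{16\Lambda}{\sigma}+\frac{3\kappa}{\sqrt{\min(m,n)}}.$$

**Theorem 2** *Under Condition E1, for every real $t$,*
$$\big|Ee^{\mathrm itT}-e^{-t^2/2}\big|\le\varepsilon|t|^3/3.$$

**Remark 2** *The variable $T$ is a weighted sum of inner products of pairs of observations. Delete one summand, and hold fixed all observations except the two that it contains. What remains is a function of the first observation plus a function of the second, so its exponential factors. Each factor is then averaged against a centered random vector. The length of such an average is controlled by the largest eigenvalue of the covariance matrix, whatever the dimension. This is inequality (S.6) below.*

### 2.2 Level and power of the RID test

This subsection is not needed for Theorem 1. Following Chen and Qin (2010), Jiang et al. (2024) estimate $D_{11}$ and $D_{12}$ by
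$$\hat D_{11}=\frac1{m(m-1)}\sum_{i\ne j}\mathbf X_j^\top W(\mathbf X_i-\bar{\mathbf X}_{(i,j)})\,\mathbf X_i^\top W(\mathbf X_j-\bar{\mathbf X}_{(i,j)}),$$
$$\hat D_{12}=\frac1{mn}\sum_{i,j}\mathbf Y_j^\top W(\mathbf X_i-\bar{\mathbf X}_{(i)})\,\mathbf X_i^\top W(\mathbf Y_j-\bar{\mathbf Y}_{(j)}),$$
and $D_{22}$ analogously. Subscripts in parentheses list the observations omitted from a sample mean. Substituting these estimators in $\sigma^2$ gives $\hat\sigma^2$, and we let $\hat\sigma$ be the square root of its positive part. The estimators change when both samples are shifted by the same vector, so we add a condition on the means.

**E5.** $q=\max_{r,s}\boldsymbol\mu_r^\top W\Sigma_sW\boldsymbol\mu_r$ satisfies $q=o(ND)$.

**Theorem 3** *Under Conditions E1–E5, $\hat\sigma/\sigma\to1$ in probability, and*
$$P(\mathrm{RID}_{m,n}\ge\hat\sigma z_\vartheta)-\Phi(-z_\vartheta+\mathrm{RID}/\sigma)\to0,$$
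*where $\Phi$ is the standard normal distribution function and $z_\vartheta=\Phi^{-1}(1-\vartheta)$ for a fixed $\vartheta\in(0,1)$. If $H_0$ also holds, then $\mathrm{RID}_{m,n}/\hat\sigma\xrightarrow{\mathscr D}\mathcal N(0,1)$.*

**Remark 3** *By E2, $\{N\tau(1-\tau)\sigma\}^2\sim2\,\mathrm{tr}[\{(1-\tau)S_1+\tau S_2\}^2]$. Thus Theorem 3 gives the conclusions of Theorems 3 and 4 of Jiang et al. (2024), but under the extra Condition E5. Some such condition is needed: Section S.5 gives Gaussian data satisfying $H_0$ and E1–E4 for which $\mathrm{RID}_{m,n}/\hat\sigma\to0$ in probability. Shift invariant estimators of the same traces are given by Li and Chen (2012).*

## 3. DISCUSSION

The two terms of $\varepsilon$ separate the two reasons for normality. The first is small when no direction carries much of the variance, and the second is small when no observation does. Theorem 2 does not use E2. Under E1 and $H_0$, it therefore gives a normal limit for $\mathrm{RID}_{m,n}/\sigma$ whenever $\min(m,n)\to\infty$ and $\Lambda/\sigma\to0$. This consequence also follows from Wang and Xu (2022); what we offer is the shorter derivation.

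The method has limitations. The bound is uninformative when a few eigenvalues dominate, and we have not optimized its constants. The proof also needs $W$ to be nonrandom, since a weight chosen from the same data would destroy the factorization.

## SUPPLEMENTARY MATERIALS

### S.1 The fourth moment of one inner product

The following estimate is standard; compare Wang and Xu (2022, Lemma 1).

**Lemma 1** *Let $\mathbf Z,\mathbf Z'$ be two different vectors among the $\mathbf Z_{ri}$ of Condition E1. If $h=\mathbf Z^\top M\mathbf Z'$ for a nonrandom matrix $M$, then $\|h^2\|\le\kappa Eh^2$.*

*Proof.* For a nonrandom vector $\mathbf u$, Condition E1 gives
$$E(\mathbf u^\top\mathbf Z_{ri})^4=3|\mathbf u|^4+\Delta_r\sum_lu_l^4\le\kappa|\mathbf u|^4. \tag{S.1}$$
Let $\mathbf m_l^\top$ be the rows of $M$. Apply (S.1) conditionally on $\mathbf Z'$, then the triangle inequality, then (S.1) again:
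$$\|h^2\|\le\sqrt\kappa\,\Big\|\sum_l(\mathbf m_l^\top\mathbf Z')^2\Big\|\le\sqrt\kappa\sum_l\|(\mathbf m_l^\top\mathbf Z')^2\|\le\kappa\sum_l|\mathbf m_l|^2=\kappa Eh^2.\qquad\square$$

### S.2 Proof of Theorem 2

**Step 1: Pooling the samples.** For $j\le m$ and $k\le n$, define
$$\boldsymbol\xi_j=\frac{W^{1/2}(\mathbf X_j-\boldsymbol\mu_1)}m,\quad w_j=\frac1m,\qquad \boldsymbol\xi_{m+k}=-\frac{W^{1/2}(\mathbf Y_k-\boldsymbol\mu_2)}n,\quad w_{m+k}=\frac1n.$$
The vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ are independent and centered, and the largest eigenvalue of $\mathrm{Var}(\boldsymbol\xi_j)$ is at most $\Lambda w_j$. We have
$$T=\sum_{j<k}h_{jk},\qquad h_{jk}=h_{kj}=c_{jk}\,\boldsymbol\xi_j^\top\boldsymbol\xi_k/\sigma,$$
where $c_{jk}$ is $2m/(m-1)$ within the first sample, $2n/(n-1)$ within the second, and $2$ across samples. In particular, $0<c_{jk}\le4$.

Distinct summands are uncorrelated, because their product is linear in some $\boldsymbol\xi_j$. By the definition of $\sigma$, their variances $v_{jk}=Eh_{jk}^2$ satisfy $\sum_{j<k}v_{jk}=1$. The row sums $\sum_{k\ne j}v_{jk}$ therefore add up to $2$. They are equal within each sample, so
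$$\sum_{k\ne j}v_{jk}\le2w_j. \tag{S.2}$$

**Step 2: Deleting a pair.** Fix $j<k$, abbreviate $h=h_{jk}$ and $v=v_{jk}$, and write
$$T=h+A+B+R,\qquad A=\sum_{l\ne j,k}h_{jl},\qquad B=\sum_{l\ne j,k}h_{kl}.$$
The remainder $R$ involves neither $\boldsymbol\xi_j$ nor $\boldsymbol\xi_k$. With $\rho=2/\sqrt{\min(m,n)}$, orthogonality and (S.2) give
$$\|A\|^2\le2w_j,\qquad\|B\|^2\le2w_k,\qquad\|h\|\le\|T-R\|\le\rho. \tag{S.3}$$
Let $\varphi(t)=Ee^{\mathrm itT}$. Expanding the right side verifies the identity
$$E(he^{\mathrm itT})-\mathrm itv\varphi(t)=\underbrace{E\{he^{\mathrm it(T-h)}\}}_{I_1}+\underbrace{E\{h(1-\mathrm ith-e^{-\mathrm ith})e^{\mathrm itT}\}}_{I_2}+\underbrace{\mathrm itE\{(h^2-v)e^{\mathrm itT}\}}_{I_3}. \tag{S.4}$$

For $I_1$, let $E'$ denote expectation over $\boldsymbol\xi_j$ and $\boldsymbol\xi_k$ with the other vectors held fixed. Under $E'$, the variable $R$ is constant, $A$ depends only on $\boldsymbol\xi_j$, and $B$ depends only on $\boldsymbol\xi_k$. Hence
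$$I_1=\frac{c_{jk}}\sigma E\big(e^{\mathrm itR}\,\mathbf b_j^\top\mathbf b_k\big),\qquad \mathbf b_j=E'(\boldsymbol\xi_je^{\mathrm itA}),\quad\mathbf b_k=E'(\boldsymbol\xi_ke^{\mathrm itB}). \tag{S.5}$$
Since $\boldsymbol\xi_j$ is centered and $|e^{\mathrm ix}-1|\le|x|$, every unit vector $\mathbf u\in\mathbb C^p$ satisfies
$$|\mathbf u^*\mathbf b_j|^2=\big|E'\{\mathbf u^*\boldsymbol\xi_j\,(e^{\mathrm itA}-1)\}\big|^2\le\Lambda w_j\,t^2E'A^2. \tag{S.6}$$
Taking the supremum over $\mathbf u$ and then expectations gives $E|\mathbf b_j|^2\le2\Lambda w_j^2t^2$, and likewise $E|\mathbf b_k|^2\le2\Lambda w_k^2t^2$. By (S.5) and the Cauchy–Schwarz inequality,
$$|I_1|\le8w_jw_k\,t^2\Lambda/\sigma.$$

For $I_2$, use $|1-\mathrm ix-e^{-\mathrm ix}|\le x^2/2$, Lemma 1 and (S.3):
$$|I_2|\le\tfrac12t^2\|h^2\|\,\|h\|\le\tfrac12\kappa\rho\,vt^2.$$

For $I_3$, note that $h^2-v$ is centered and independent of $R$. Thus
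$$|I_3|=|t|\,\big|E\{(h^2-v)(e^{\mathrm itT}-e^{\mathrm itR})\}\big|\le t^2\|h^2\|\,\|T-R\|\le\kappa\rho\,vt^2.$$

**Step 3: Summing over pairs.** We have $\varphi'(t)=\mathrm i\sum_{j<k}E(h_{jk}e^{\mathrm itT})$. Also $\sum_{j<k}v_{jk}=1$ and $\sum_{j<k}w_jw_k\le\frac12(\sum_jw_j)^2=2$. Summing (S.4) therefore gives
$$|\varphi'(t)+t\varphi(t)|\le\Big(\frac{16\Lambda}\sigma+\frac32\kappa\rho\Big)t^2=\varepsilon t^2.$$
Since $\varphi(0)=1$,
$$|\varphi(t)-e^{-t^2/2}|=\Big|\int_0^te^{(s^2-t^2)/2}\{\varphi'(s)+s\varphi(s)\}\,ds\Big|\le\varepsilon|t|^3/3.\qquad\square$$

### S.3 Proof of Theorem 1

Because every $D_{rs}\ge0$, we have $\sigma^2\ge2D/N^2$. By E4, $\lambda_r^4\le\mathrm{tr}(S_r^4)=o(D^2)$, and so E2 gives $\Lambda=o(\sqrt D/N)=o(\sigma)$. Hence $\varepsilon\to0$. Theorem 2 and Lévy's continuity theorem show that $T\xrightarrow{\mathscr D}\mathcal N(0,1)$.

Put $\mathbf d=W^{1/2}(\boldsymbol\mu_1-\boldsymbol\mu_2)$. Expanding each observation about its mean gives
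$$\mathrm{RID}_{m,n}-\mathrm{RID}=\sigma T+2\mathbf d^\top\sum_{j=1}^N\boldsymbol\xi_j. \tag{S.7}$$
The last term has mean zero. By E2 and E3, its variance is $4\mathbf d^\top(S_1/m+S_2/n)\mathbf d=o(D/N^2)=o(\sigma^2)$. Slutsky's lemma completes the proof. $\square$

### S.4 Proof of Theorem 3

Put $\mathbf x_i=W^{1/2}(\mathbf X_i-\boldsymbol\mu_1)$, $\mathbf y_j=W^{1/2}(\mathbf Y_j-\boldsymbol\mu_2)$ and $\boldsymbol\nu_r=W^{1/2}\boldsymbol\mu_r$. Then $\hat D_{11}$ and $\hat D_{12}$ are, respectively, the averages of
$$(\mathbf x_j+\boldsymbol\nu_1)^\top(\mathbf x_i-\mathbf x_k)\,(\mathbf x_i+\boldsymbol\nu_1)^\top(\mathbf x_j-\mathbf x_l)\quad\text{over } i\ne j,\ \ k,l\notin\{i,j\},$$
$$(\mathbf y_j+\boldsymbol\nu_2)^\top(\mathbf x_i-\mathbf x_k)\,(\mathbf x_i+\boldsymbol\nu_1)^\top(\mathbf y_j-\mathbf y_l)\quad\text{over } k\ne i,\ \ l\ne j.$$
Write each summand as $g+g'$, where $g'$ collects the terms containing two factors $\boldsymbol\nu$.

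Every term of $g$ other than $(\mathbf x_i^\top\mathbf x_j)^2$ or $(\mathbf x_i^\top\mathbf y_j)^2$ is linear in some centered observation. Hence $Eg$ equals $D_{11}$ or $D_{12}$, respectively. Lemma 1, (S.1) and the Cauchy–Schwarz inequality give $Eg^2=O(D^2+Dq)$. Two summands are independent unless they share an observation, and by E2 this happens for a fraction $O(1/N)$ of the pairs of summands. The average of $g$ thus has variance $O\{(D^2+Dq)/N\}$, which is $o(D^2)$ by E5.

For $\hat D_{12}$, the average of $g'$ is zero by antisymmetry in $(i,k)$. For $\hat D_{11}$, we have $g'=(u_i-u_k)(u_j-u_l)$ with $u_i=\boldsymbol\nu_1^\top\mathbf x_i$. Its average is a quadratic form in $u_1,\dots,u_m$ that is invariant under permutations and common shifts. It is therefore a fixed multiple of their unbiased sample variance $s_u^2$. Taking expectations, to which only $k=l$ contributes, identifies the average as
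$$s_u^2/(m-2). \tag{S.8}$$
This is nonnegative and has mean at most $q/(m-2)=o(D)$.

The same argument applies to $\hat D_{22}$. Thus $\hat D_{rs}-D_{rs}=o_P(D)$, and $\hat\sigma^2-\sigma^2=o_P(D/N^2)=o_P(\sigma^2)$. The remaining assertions follow from Theorem 1 and Slutsky's lemma, since convergence of distribution functions to $\Phi$ is uniform. $\square$

### S.5 The example in Remark 3

Take Gaussian samples with $m=n=p\ge3$, $W=\Sigma_1=\Sigma_2=I_p$ and $\boldsymbol\mu_1=\boldsymbol\mu_2=(c,0,\dots,0)^\top$. Conditions E1–E4, including the further requirements listed in Remark 1, hold for every sequence $c=c_m$.

Fix $m$ and the centered observations. By (S.7), $\mathrm{RID}_{m,n}$ does not depend on $c$. By the decomposition in Section S.4 and (S.8), $\hat\sigma^2$ is a quadratic polynomial in $c$ with leading coefficient $(s_1^2+s_2^2)/\{(m-2)C_m^2\}$. Here $s_1^2$ and $s_2^2$ are the sample variances of the first coordinate in the two samples, and they are positive almost surely. Hence $\mathrm{RID}_{m,n}/\hat\sigma\to0$ almost surely as $c\to\infty$.

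We may therefore choose $c_m$ so large that $P(|\mathrm{RID}_{m,n}|\ge\hat\sigma/m)\le1/m$. Along this sequence, the studentized statistic tends to zero in probability. $\square$

## REFERENCES

Bai, Z., and Saranadasa, H. (1996), "Effect of high dimension: by an example of a two sample problem," *Statistica Sinica*, 6, 311–329.

Barbour, A. D., Karoński, M., and Ruciński, A. (1989), "A central limit theorem for decomposable random variables with applications to random graphs," *Journal of Combinatorial Theory, Series B*, 47(2), 125–145.

Callaert, H., and Janssen, P. (1978), "The Berry–Esseen theorem for U-statistics," *The Annals of Statistics*, 6(2), 417–421.

Chen, S. X., and Qin, Y.-L. (2010), "A two-sample test for high-dimensional data with applications to gene-set testing," *The Annals of Statistics*, 38(2), 808–835.

de Jong, P. (1987), "A central limit theorem for generalized quadratic forms," *Probability Theory and Related Fields*, 75, 261–277.

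Döbler, C., and Peccati, G. (2017), "Quantitative de Jong theorems in any dimension," *Electronic Journal of Probability*, 22, paper no. 2.

Feng, L. (2026), "High-dimensional data analysis for elliptically symmetric distributions," arXiv:2604.13944.

Götze, F., and Tikhomirov, A. N. (1999), "Asymptotic distribution of quadratic forms," *The Annals of Probability*, 27(2), 1072–1098.

Hall, P. (1984), "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *Journal of Multivariate Analysis*, 14(1), 1–16.

Huang, K. H., Liu, X., Duncan, A. B., and Gandy, A. (2023), "A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing," arXiv:2302.05686.

Jiang, Y., Wang, X., Wen, C., Jiang, Y., and Zhang, H. (2024), "Nonparametric two-sample tests of high dimensional mean vectors via random integration," *Journal of the American Statistical Association*, 119, 701–714.

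Li, J., and Chen, S. X. (2012), "Two sample tests for high-dimensional covariance matrices," *The Annals of Statistics*, 40(2), 908–940.

Stein, C. (1972), "A bound for the error in the normal approximation to the distribution of a sum of dependent random variables," in *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 2, pp. 583–602.

Tikhomirov, A. N. (1980), "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory of Probability and Its Applications*, 25(4), 790–809.

Wang, P. (2026), "Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference," arXiv:2611.14598.

Wang, R., and Xu, W. (2022), "An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances," *Biometrika*, DOI: 10.1093/biomet/asac014; arXiv:2108.01860.

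Yadav, S. K. (2026), "Two-sample testing of high-dimensional means under sparse and unequal missing patterns," arXiv:2612.32504.
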